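# Exact Basis Pursuit solutions from O(mn) penalized Huber minimizations, for arbitrary real data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of the Basis Pursuit problem with $m$ independent equations and $n$ unknowns can be extrapolated from a minimizer of the penalized Huber loss once the tuning constant $\gamma$ is below a critical value. That value is unknown and can be arbitrarily small. We show that polynomially many values of $\gamma$ suffice for all real data, with no dependence on a condition number or a bit length. After a failed extrapolation, one follows the extrapolation line to its next breakpoint $\alpha$ and takes $\gamma=\alpha^K$. This needs $O(mn\log 2m)$ minimizations for $K=2$ and $O(mn)$ for $K=m+1$. Conversely, for $n\ge 3m\ge 9$, every nondecreasing rule $\gamma=\varphi(\alpha)$ needs $\Omega(mn)$ minimizations on some data. If $\varphi(\alpha)=\alpha^{1+o(1)}$, such a rule needs more than $2^{m-2}$ on some $m\times 2m$ system. The upper bounds extend to inexact minimizers and to general linear programs. All bounds count subproblems, not the work inside a subproblem.

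**Keywords** Basis pursuit · Huber loss function · Finite continuation · Extrapolation · Quadratic perturbation · Linear programming · Strongly polynomial bounds

## 1 Introduction and Background

This paper determines how often the tuning constant of the Huber function must be reduced before extrapolation gives an exact solution of the Basis Pursuit problem (Chen et al. 1998)

$$\min_x\{\|x\|_1 : Ax=b\}. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ has rank $m<n$, and $b\in\mathbb R^m$. Let $f^*$ be the optimal value. The dual problem is

$$\max_\xi\{b^T\xi : \|A^T\xi\|_\infty\le 1\}. \tag{2}$$

For $\gamma>0$ let $\rho(t)=t^2/(2\gamma)$ if $|t|\le\gamma$, and $\rho(t)=|t|-\gamma/2$ otherwise. Kızılkale and Pınar (2020) replace (1) by the penalized Huber problem

$$\min_x\ f_\gamma(x),\qquad f_\gamma(x)=\frac1{2\gamma}\|b-Ax\|_2^2+\sum_{i=1}^n\rho(x_i). \tag{3}$$

They prove that, for $\gamma$ below a critical value $\gamma^*$, one linear system leads from an extreme point minimizer of (3) to a solution of (1). Since $\gamma^*$ is unknown, their Remark 1 proposes to test the extrapolated point and to reduce $\gamma$ if the test fails. It leaves open how to reduce $\gamma$ and how many rounds are needed. The same question arises for the finite continuation algorithms of Madsen and Nielsen (1993) and Madsen et al. (1996).

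A failed test reveals the breakpoint $\alpha\le\gamma$ at which the current linear piece of the solution path ends. We start at $\gamma=1/2$ and prove the following.

1. The rule $\gamma\leftarrow\alpha^2$ solves (1) with $O(mn\log 2m)$ minimizations of (3), for all real $A$ and $b$. It never uses a value below $\min\{1/2,(\gamma^*)^2\}$. The rule $\gamma\leftarrow\alpha^{m+1}$ needs $O(mn)$ minimizations (Theorem 1).
2. For $n\ge3m\ge9$, no nondecreasing rule $\gamma\leftarrow\varphi(\alpha)$ improves on the order $mn$, however small the function $\varphi$ is (Theorem 2).
3. The exponent must stay away from 1. A nondecreasing rule with $\varphi(\alpha)=\alpha^{1+o(1)}$, such as $\varphi(\alpha)=\alpha/10$, fails at least $2^{m-2}$ times on some $m\times 2m$ system (Theorem 3).

The existence of critical values of this kind goes back to Mangasarian and Meyer (1979). González-Sanz and Nutz (2024) express the threshold of a quadratically regularized linear program through the vertices of its feasible set. Friedlander et al. (2025) estimate such thresholds for random costs. These thresholds depend on the data, and so do the bounds $O(\log(1/\gamma^*))$ and $O(\log\log(1/\gamma^*))$ obtained by halving or squaring $\gamma$. The only earlier data-independent bound we know is the number of sign vectors. Regularization paths can indeed have exponentially many pieces (Gärtner et al. 2012; Mairal and Yu 2012).

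Existing techniques for removing dependence on the data do not cover the present question. The bound of Vavasis and Ye (1996) is free of the right-hand side but involves a condition number of $A$. The strongly polynomial analysis of the discrete Newton method (Radzik 1998) rests on a lemma of Goemans about linear forms with coefficients in $\{0,\pm1\}$. Parametric search (Megiddo 1979) needs access to the individual steps of a suitable inner algorithm. A linear program can also be transformed into a nearest point problem with different data (De Loera et al. 2020). In the present paper the inner algorithm is arbitrary, and it is only applied to (3) with the given $A$ and $b$.

Our main tool is an analogue of Goemans' lemma in which rational functions replace linear forms and squaring replaces halving. Its proof adapts a counting argument from algebraic complexity theory, due to Strassen (1974) and refined by Baur and Halupczok (1999). Those authors use it to show that polynomials with rapidly growing coefficients are hard to evaluate. We use it to prove termination.

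Section 2 describes the extrapolation test and shows that no rational function of low degree predicts a valid $\gamma$. The upper bound is proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 treats inexact minimization and general linear programs.

## 2 Extrapolation and the critical value

The *sign vector* $s\in\{0,\pm1\}^n$ of $x$ at $\gamma$ has $s_i=0$ if $|x_i|\le\gamma$, and $s_i=\operatorname{sgn}(x_i)$ otherwise. Let $W$ be the diagonal matrix with $W_{ii}=1-s_i^2$. The function $f_\gamma$ is convex, differentiable and coercive. A point $x$ with sign vector $s$ minimizes it if and only if

$$(A^TA+W)x=A^Tb-\gamma s. \tag{4}$$

Since $\rho(t)=\max_{|v|\le1}(vt-\gamma v^2/2)$, the dual of (3) is

$$\max_\xi\Big\{b^T\xi-\frac\gamma2\big(\|\xi\|_2^2+\|A^T\xi\|_2^2\big) : \|A^T\xi\|_\infty\le1\Big\}. \tag{5}$$

Its unique solution is $\xi^\gamma=(b-Ax)/\gamma$, where $x$ is any minimizer of (3). By (4), $A^T\xi^\gamma=Wx/\gamma+s$.

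Call $s$ *regular* if $A^TA+W$ is nonsingular. The next two lemmas restate facts from Kızılkale and Pınar (2020) in the form we need.

**Lemma 1** *From any minimizer of (3), a minimizer with a regular sign vector is obtained by at most $n$ null space computations.*

*Proof* If $s$ is not regular, take $h\ne0$ with $Ah=0$ and $Wh=0$. Multiplying (4) by $h^T$ gives $s^Th=0$. As $h$ is supported on the support of $s$, some $i$ has $s_ih_i<0$. Move along $h$ until the first such coordinate reaches absolute value $\gamma$. The gradient of $f_\gamma$ does not change, and the sign vector gains a zero. $\square$

For regular $s$ define

$$\hat x_s=(A^TA+W)^{-1}A^Tb,\qquad d_s=(A^TA+W)^{-1}s,\qquad x_s(\gamma)=\hat x_s-\gamma d_s.$$

Let $I_s$ be the set of $\gamma\ge0$ such that

$$|x_s(\gamma)_i|\le\gamma\ \text{ if } s_i=0,\qquad s_i\,x_s(\gamma)_i\ge\gamma\ \text{ if } s_i\neq0. \tag{6}$$

This is a closed interval. When it is nonempty, its left end $\alpha_s$ is found by a ratio test. For every positive $\gamma\in I_s$, the gradient of $f_\gamma$ vanishes at $x_s(\gamma)$, so

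$$\xi^\gamma=\frac1\gamma(b-A\hat x_s)+Ad_s. \tag{7}$$

If a minimizer $x^\gamma$ has the regular sign vector $s$, then $\gamma\in I_s$. In that case $\hat x_s=x^\gamma+\gamma d_s$ is the *extrapolated point*.

**Lemma 2** *Let a minimizer of (3) have the regular sign vector $s$. Then $(\hat x_s,\xi^\gamma)$ is an optimal pair for (1) and (2) if and only if $\alpha_s=0$.*

*Proof* We have $W\hat x_s=A^T(b-A\hat x_s)$, and $A^T$ is injective. Hence $A\hat x_s=b$ if and only if $W\hat x_s=0$. In that case

$$b^T\xi^\gamma=\hat x_s^TA^T\xi^\gamma=s^T\hat x_s.$$

This equals $\|\hat x_s\|_1$ if and only if $s_i(\hat x_s)_i\ge0$ for all $i$. Together with $W\hat x_s=0$, these are the conditions (6) at $\gamma=0$. $\square$

We say that the *test fails* if $\alpha_s>0$. The *critical value* $\gamma^*=\gamma^*(A,b)$ is the least positive $\alpha_s$, taken over the regular sign vectors of minimizers of (3) for all $\gamma>0$. It is $+\infty$ if there is no such $s$, which happens only for $b=0$.

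The test succeeds whenever $\gamma<\gamma^*$. Conversely, if a minimizer at $\gamma$ has the regular sign vector $s$, then so does $x_s(\gamma')$ for $\alpha_s<\gamma'\le\gamma$. Thus $\gamma^*$ is the infimum of the values at which the test can fail.

The next result limits what an a priori formula for $\gamma$ can do.

**Proposition 1** *Let $2\le m<n$. Let $p\ne0$ and $q$ be real polynomials in the entries of $(A,b)$. Suppose that $|p|\le\gamma^*|q|$ whenever $A$ has rank $m$ and $b\neq0$. Then $\deg p\ge m\binom n{m-1}$.*

*Proof* Fix a set $J$ of $m-1$ column indices, and let $s$ be its indicator vector. Let $A^\circ$ have the first $m-1$ unit vectors in the columns $J$, the last unit vector in one further column, and zeros elsewhere. For this matrix $s$ is regular and $d_s=s$.

Take $A$ near $A^\circ$, a vector $z$ near $s$ with support $J$, and $b=Az$. Then $\hat x_s=z$, and (6) holds strictly for every $\gamma\in(0,1/4]$. Fix such a $\gamma$. For $b'$ close to $b$, the vector $s$ is still the sign vector of a minimizer at $\gamma$. If $b'$ is outside the range of $A_J$, the test fails, so $\gamma^*(A,b')\le\gamma$. Letting $b'\to b$ and then $\gamma\to0$ gives $p(A,Az)=0$.

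This identity holds on an open set of pairs $(A,z_J)$, hence for all complex pairs. So $p$ vanishes on a dense subset of the hypersurface $\det(A_J\ \ b)=0$. The determinant is irreducible and therefore divides $p$. Different sets $J$ give different irreducible factors, each of degree $m$. $\square$

## 3 A bound on the number of minimizations

We consider the following *continuation procedure*. Set $\gamma_1=1/2$, and for $t=1,2,\dots$ perform three steps.

1. Compute a minimizer of (3) at $\gamma_t$ with a regular sign vector $s$, and put $\alpha_t=\alpha_s$.
2. If $\alpha_t=0$, stop with $(\hat x_s,\xi^{\gamma_t})$.
3. Otherwise choose $\gamma_{t+1}\in(0,\alpha_t)$.

Note that $\alpha_t\le\gamma_t$. Multiplying $b$ by a positive constant multiplies $f^*$ and all breakpoints by that constant. It is natural to scale $b$ so that $f^*$ is of moderate size, but the upper bound holds for every scaling.

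Let $\nu\le mn$ be the number of entries of $A$ outside $\{0,\pm1\}$. Let $z$ be a sparsest solution of $Az=b$, with $k\le m$ nonzero entries. The vector $z$ is used only in the analysis. Collect these $\nu+k$ real numbers in a vector $\theta$.

The *length* of a polynomial is the sum of the absolute values of its coefficients. Length is subadditive and submultiplicative.

**Lemma 3** *If $s$ is regular, $I_s\neq\emptyset$ and $\alpha_s>0$, then $\alpha_s=p(\theta)/q(\theta)$ with $q(\theta)\ne0$. Here $p$ and $q$ are integer polynomials of degree at most $2m+1$ and length at most $(n+1)n^{2n}$.*

*Proof* At $\alpha_s$, one of the linear inequalities in (6) with a nonzero coefficient of $\gamma$ is tight. Hence

$$\alpha_s=\frac{(\hat x_s)_i}{(d_s)_i+\sigma}$$

for some $i$ and some $\sigma\in\{\pm1\}$, with nonzero denominator.

Let $\Delta$ and $G$ be the determinant and the adjugate of $A^TA+W$. Since $b=Az$, we have $\hat x_s=z-(A^TA+W)^{-1}Wz$. So we may take

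$$p=\Delta z_i-(GWz)_i,\qquad q=(Gs)_i+\sigma\Delta.$$

Regard all entries of $A$ as variables. A minor of $A^TA+W$ is a signed sum of products of a minor of $A^TA$ and a minor of $W$. Minors of $A^TA$ of order above $m$ vanish identically. Therefore $\Delta$ and the entries of $G$ have degree at most $2m$.

Each entry of $A^TA+W$ has length at most $m+1\le n$, so each minor has length at most $n!\,n^n\le n^{2n}$. Substituting the values $0,\pm1$ for some variables increases neither degree nor length. $\square$

Goemans' lemma says that a positive sequence of $\{0,\pm1\}$-combinations of $N$ fixed real numbers can halve only $O(N\log 2N)$ times. For rational functions this is false: products of $N$ numbers can form a geometric progression with $2^N$ terms. It becomes true again if each term is at most the square of the preceding one.

**Lemma 4** *Let $N,D,H\ge1$ and $K\ge2$ be integers with $\log_2(2H)\le2^N$, and let $\theta\in\mathbb R^N$. For $t=1,\dots,T$, let $p_t,q_t$ be integer polynomials in $N$ variables, of degree at most $D$ and length at most $H$, with $q_t(\theta)\ne0$. Suppose that the numbers $\alpha_t=p_t(\theta)/q_t(\theta)$ are positive and satisfy*

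$$\alpha_1\le\tfrac12,\qquad \alpha_{t+1}\le\alpha_t^K\quad(t<T).$$

*Then $T\le N\big(4+2\log_K(100D)\big)$.*

*Proof* Induction on $t$ gives

$$\alpha_t\le\frac12\prod_{j<t}\alpha_j^{K-1}. \tag{8}$$

For $a\in E=\{0,\dots,K-1\}^T$ write $\alpha^a=\prod_t\alpha_t^{a_t}$. Let $a\ne a'$, let $t$ be the last index at which they differ, and suppose $a'_t>a_t$. By (8),

$$\frac{\alpha^{a'}}{\alpha^{a}}\le\alpha_t\prod_{j<t}\alpha_j^{-(K-1)}\le\frac12.$$

So any two of the $K^T$ numbers $\alpha^a$ differ by a factor of at least 2. Each of them exceeds the sum of all the smaller ones. Consequently their $2^{K^T}$ subset sums are distinct.

For $S\subseteq E$ define the integer polynomial

$$P_S=\sum_{a\in S}\ \prod_{t=1}^Tp_t^{a_t}q_t^{K-1-a_t}.$$

Its value at $\theta$ is $\prod_tq_t(\theta)^{K-1}\sum_{a\in S}\alpha^a$. Hence the polynomials $P_S$ are pairwise distinct.

Each $P_S$ has degree at most $TKD$ and length at most $K^TH^{T(K-1)}\le(2H)^{T(K-1)}$. A given coefficient can thus take at most $2(2H)^{T(K-1)}+1\le(2H)^{2TK}$ values. Counting such polynomials and taking binary logarithms, we obtain

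$$K^T\le 2TK\log_2(2H)\binom{N+TKD}{N}. \tag{9}$$

We may assume $\tau=T/N\ge1$. The binomial coefficient is at most $(2e\tau KD)^N$. The factor in front of it is at most $2N\tau K\,2^N\le(4\tau K)^N$. Taking $N$th roots in (9) gives

$$K^\tau\le8e\,\tau^2K^2D.$$

The maximum of $\tau^22^{-\tau/2}$ over $\tau>0$ is $(4/\ln2)^2e^{-2}<4.51$. Therefore $\tau^2\le4.51K^{\tau/2}$, and $K^{\tau/2-2}\le100D$. This is the claim. $\square$

**Theorem 1** *Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, let $b\in\mathbb R^m$, and let $K\ge2$ be an integer. Put*

$$N=\nu+k+\lceil\log_2(2n^2)\rceil=O(mn).$$

*If $\gamma_{t+1}\le\alpha_t^K$ after every failed test, the continuation procedure stops with optimal solutions of (1) and (2) after at most*

$$1+N\big(4+2\log_K(300m)\big)$$

*minimizations of (3). This is $O(mn\log2m)$ for $K=2$, and at most $21N+1$ for $K=m+1$. If $\gamma_{t+1}=\alpha_t^K$ throughout, then every $\gamma_t$ is at least $\min\{1/2,(\gamma^*)^K\}$.*

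*Proof* Suppose the first $T$ tests fail. Then $0<\alpha_1\le1/2$, and $0<\alpha_{t+1}\le\gamma_{t+1}\le\alpha_t^K$ for $t<T$.

Apply Lemma 3, and pad $\theta$ with zeros so that it has $N$ entries. With $H=(n+1)n^{2n}$ and $n\ge2$ we have $\log_2(2H)\le2n^2\le2^N$. Lemma 4 with $D=2m+1\le3m$ gives the bound on $T$. Optimality follows from Lemma 2. The last assertion holds because a positive $\alpha_t$ is at least $\gamma^*$. $\square$

In sparse recovery one matrix serves many right-hand sides. The contribution of the matrix to the bound is then incurred only once.

**Corollary 1** *Suppose that each of the systems $Ax=b^1,\dots,Ax=b^M$ has a solution with at most $k$ nonzero entries. Solve the corresponding problems (1) in turn with the rule $\gamma\leftarrow\alpha^{m+1}$, starting each run at the last value of $\gamma$ used in the preceding run. The total number of minimizations is at most*

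$$M(21k+1)+21\big(\nu+\lceil\log_2(2n^2)\rceil\big).$$

*Proof* Put the nonzero entries of all $M$ sparse solutions into $\theta$. The breakpoints of all failed tests form one sequence to which Lemma 4 applies. There are $M$ successful tests. $\square$

**Remark 1** The exponent may be close to 1. If $\gamma_{t+1}=\alpha_t^K$ with $1<K<2$, then every $\lceil1/\log_2K\rceil$-th breakpoint forms a sequence satisfying Lemma 4 with exponent 2. So $K=1+\eta$ needs $O(\eta^{-1}mn\log2m)$ minimizations and keeps $\gamma_t\ge\min\{1/2,(\gamma^*)^{1+\eta}\}$. By the same argument, any heuristic for step 3 acquires a polynomial bound if a step with $\gamma_{t+1}\le\alpha_t^2$ is inserted at fixed intervals.

**Remark 2** For rational data, Lemma 3 shows that the encoding length of $\alpha_t$ is polynomial in that of the input, independently of $t$. The repeated powers therefore do not accumulate. For such data Cramer's rule also yields one valid $\gamma$ in advance. That value depends on all the denominators, may be far below $\gamma^*$, and has no counterpart for real data.

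## 4 Lower bounds for reduction rules

A *rule* is a positive nondecreasing function $\varphi$ on $(0,1/2]$. It may depend on $m$ and $n$. A run of the procedure *obeys* $\varphi$ if $\gamma_{t+1}\ge\varphi(\alpha_t)$ after every failed test. All instances below have $f^*=1$, so the bounds are not caused by a poor scaling of $b$.

We first embed a parametric linear program in a small facet of the feasible set of (2). Gärtner et al. (2012) used a related transfer for support vector machines.

**Lemma 5** *Let $\Pi=\{y\in\mathbb R^{m-1}:c_i^Ty\le g_i,\ i=1,\dots,n-2\}$ be nonempty and bounded. Let $u,v\in\mathbb R^{m-1}$ and $1/(2n+1)\ge\beta_1>\dots>\beta_L>0$. Suppose that, for each $l<L$,*

*(i) no point of $\Pi$ maximizes both $(u-\beta_lv)^Ty$ and $(u-\beta_{l+1}v)^Ty$;*

*(ii) $\varphi(\beta_l)\ge\beta_{l+1}$.*

*Then there is an $m\times n$ instance of (1) with $f^*=1$ on which every run obeying $\varphi$ fails at least $\lfloor L/2\rfloor$ tests.*

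*Proof* After a small generic perturbation of $v$, each function $(u-\beta_lv)^Ty$ has a unique maximizer $y^l$, which was also a maximizer before. By (i), $y^l\ne y^{l+1}$. Translate $\Pi$ so that $0$ maximizes $u^Ty$. Then $u$ is a nonnegative combination of the $c_i$ with $g_i=0$.

By uniqueness, $u-\beta_lv$ is interior to the normal cone of $\Pi$ at $y^l$. So it has a neighborhood $V_l$ whose elements are nonnegative combinations, with bounded coefficients, of the $c_i$ active at $y^l$. Multiply all pairs $(c_i,g_i)$ by a large constant. We may then assume that the coefficients sum to at most $1/4$ in all these representations, including that of $u$.

Put $w=v-\sum_ic_i$. For a small $\omega>0$, let $b=(1,u)$ and let $A$ have the columns

$$a_0=(1,0),\qquad a_i=(1-\omega g_i,\ c_i)\quad(1\le i\le n-2),\qquad a_{n-1}=(\tfrac12,\ 2w).$$

The $c_i$ span $\mathbb R^{m-1}$ because $\Pi$ is bounded, so $A$ has rank $m$. For $y\in\Pi$ and $\xi=(1,\omega y)$,

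$$a_0^T\xi=1,\qquad a_i^T\xi=1-\omega(g_i-c_i^Ty),\qquad a_{n-1}^T\xi=\tfrac12+2\omega w^Ty.$$

All such $\xi$ are feasible in (2) when $\omega$ is small. In particular $(1,0)$ is feasible and has value 1. The representation of $u$ shows that $b$ is a convex combination of columns of $A$. Hence $f^*=1$.

At $\xi=(1,\omega y^l)$ the gradient of the objective in (5) is

$$b-\gamma(\xi+AA^T\xi)=\big(1-\gamma(n+\tfrac14),\ u-\gamma v\big)+O(\omega).$$

Let $\omega$ be small and $\gamma$ close to $\beta_l$. The first component of the gradient then exceeds $1/2$. The remaining components form a vector in $V_l$. Write this vector as $\sum\lambda_ic_i$ over the constraints active at $y^l$, with $\lambda_i\ge0$ and $\sum\lambda_i\le1/4$. The gradient equals $\lambda_0a_0+\sum\lambda_ia_i$ for some $\lambda_0>0$. These are the optimality conditions of (5). Therefore

$$\xi^\gamma=(1,\omega y^l)\quad\text{for all }\gamma\text{ near }\beta_l.$$

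Suppose some $I_s$ contains both $\beta_l$ and $\beta_{l+1}$. The function (7) is constant near one end of $[\beta_{l+1},\beta_l]$, hence on the whole interval. This contradicts $y^l\neq y^{l+1}$.

Consequently $\gamma_t\ge\beta_l$ with $l<L$ implies $\alpha_t>\beta_{l+1}$, so the test fails. If $l+2\le L$, then (ii) gives $\gamma_{t+1}\ge\varphi(\beta_{l+1})\ge\beta_{l+2}$. Since $\gamma_1\ge\beta_1$, the $t$th test fails whenever $2t\le L$. $\square$

The first construction produces order $mn$ breakpoints on scales that can be separated at will.

**Theorem 2** *Let $m\ge3$, $n\ge2m$, and let $\varphi$ be any rule. There is an $m\times n$ instance with $f^*=1$ on which every run obeying $\varphi$ fails at least $(m-2)(n-2m+1)/2$ tests. For $n\ge3m$ this is at least $mn/18$.*

*Proof* Put $J=m-2$, $Q=n-2m+1$ and $L=JQ+1$. Define

$$\beta_1=\frac1{2n+1},\qquad\beta_{l+1}=\min\{\varphi(\beta_l),\ \beta_l/3\}.$$

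List the numbers $2/\beta_l$, $1\le l\le JQ$, in decreasing order as $\tau_1>\dots>\tau_{JQ}$. Consecutive ratios are at least 3. So the differences $\delta_l=\tau_l-\tau_{l+1}$ are strictly decreasing.

We construct knots $0=r_0<r_1<\dots<r_J$ and continuous functions $U_1,\dots,U_Q$ on $[0,r_J]$, each linear between consecutive knots. We maintain the following property at each knot: the $Q$ function values, sorted as $h_1<\dots<h_Q$, have nondecreasing gaps $h_{i+1}-h_i$. At $r_0$ take the values $0,1,\dots,Q-1$.

Given the values at $r_{j-1}$, continue the $i$th lowest function with slope $\tau_{(j-1)Q+i}$. The $i$th and $(i+1)$st of these lines cross at

$$r_{j-1}+\frac{h_{i+1}-h_i}{\delta_{(j-1)Q+i}}.$$

These points increase strictly with $i$. If $r_j$ lies beyond all of them, each of the $Q$ lines is the lowest on a subinterval of $[r_{j-1},r_j]$ of positive length.

At $r_j$, the $i$th line exceeds the $(i+1)$st by

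$$(r_j-r_{j-1})\,\delta_{(j-1)Q+i}-(h_{i+1}-h_i).$$

For large $r_j$ these numbers are positive and decreasing in $i$. The order of the functions is then reversed, and the gaps read from the bottom are again nondecreasing. This completes the construction.

Let $\tau_{ij}$ be the slope of $U_i$ on $[r_{j-1},r_j]$. It is positive and decreasing in $j$. Thus $U=\min_iU_i$ is concave, and it has a linear piece of slope $2/\beta_l$ for every $l\le JQ$.

Let $\Pi$ be the set of $(y_1,\dots,y_J,h)\in\mathbb R^{m-1}$ such that

$$0\le y_j\le r_j-r_{j-1}\quad(j\le J),\qquad 0\le h\le U_i(0)+\sum_j\tau_{ij}y_j\quad(i\le Q).$$

There are $2J+Q+1=n-2$ inequalities. For a fixed sum $r=\sum_jy_j$, filling $y_1,y_2,\dots$ in order maximizes all upper bounds on $h$ at once. So the largest feasible $h$ is $U(r)$.

Choose $u$ and $v$ so that the parametric objective is $-\sum_jy_j+\beta h$. At any maximizer, $r$ maximizes the concave function $-r+\beta U(r)$. On the piece of slope $2/\beta_l$, this function increases strictly for $\beta=\beta_l$ and decreases strictly for $\beta=\beta_{l+1}$. The two sets of maximizers are therefore disjoint. Lemma 5 gives $\lfloor(JQ+1)/2\rfloor\ge JQ/2$ failed tests. $\square$

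For $n\ge3m\ge9$, Theorems 1 and 2 show that the best worst-case number of minimizations over all rules $\gamma\leftarrow\varphi(\alpha)$ is $\Theta(mn)$.

The second construction produces exponentially many breakpoints in geometric progression. It uses the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), with a hyperbola in place of the circle. As in Allamigeon et al. (2018), the data have doubly exponential magnitude.

**Theorem 3** *Let $m\ge2$, and let $\varphi$ be a rule with $\log\varphi(\alpha)/\log\alpha\to1$ as $\alpha\to0$. There is an $m\times2m$ instance with $f^*=1$ on which every run obeying $\varphi$ fails at least $2^{m-2}$ tests.*

*Proof* Put $n=2m$ and $L=2^{m-1}$. Choose $0<\beta\le1/(2n+1)$ such that $\varphi(\alpha)\ge\alpha^{1+1/L}$ on $(0,\beta]$. The numbers $\beta_l=\beta^l$, $1\le l\le L$, then satisfy condition (ii) of Lemma 5.

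Let $R=\beta^{-1/2}$ and $R_j=R^{2^j-1}$. Define affine functions of $y\in\mathbb R^{m-1}$ by

$$X_0=Y_0=1,\qquad X_j=X_{j-1}+y_j,\qquad Y_j=Y_{j-1}-y_j/R_j.$$

Let $\Pi_j\subset\mathbb R^j$ be given by

$$0\le y_i\le R_iY_{i-1}-X_{i-1},\qquad i=1,\dots,j.$$

We claim that $\Pi_j$ is the convex hull of $2^j$ points whose images under $(X_j,Y_j)$ are $(R^i,R^{-i})$, $0\le i<2^j$. This is clear for $j=0$.

Assume the claim for $j-1$. At the point with index $i<2^{j-1}$, the upper bound on $y_j$ equals $R^{2^j-1-i}-R^i>0$. So this bound is positive on $\Pi_{j-1}$. It follows that $\Pi_j$ is the convex hull of the points obtained by setting $y_j$ to either of its bounds. The lower bound leaves the image unchanged. The upper bound gives

$$(X_j,Y_j)=(R_jY_{j-1},\ X_{j-1}/R_j),$$

which replaces the index $i$ by $2^j-1-i$. This proves the claim.

Take $\Pi=\Pi_{m-1}$, which has $n-2$ inequalities. Choose $u$ and $v$ so that $(u-\gamma v)^Ty$ equals $-Y_{m-1}-(\gamma/\beta)X_{m-1}$ up to a term independent of $y$. For $\gamma=\beta_l$, the latter function has the value

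$$-R^{-(l-1)}\big(R^{\,l-1-i}+R^{\,i-(l-1)}\big)$$

at the point with index $i$. It is largest only for $i=l-1$. So condition (i) holds, and Lemma 5 applies. $\square$

**Remark 3** Theorems 2 and 3 concern choices of $\gamma_{t+1}$ that are bounded below by a function of the last breakpoint. They do not restrict a procedure that derives a smaller value from further computations on $A$ and $b$.

## 5 Inexact minimization and general linear programs

Gradient methods return only approximate minimizers of (3). In that case the duality gap between two vertices can take the place of the breakpoint. The argument applies to every linear program.

**Theorem 4** *Suppose that $\min\{c^Tx:Bx=b,\ x\ge0\}$ has an optimal solution, where $B\in\mathbb R^{m\times n}$ has rank $m$. Suppose that a subroutine returns, for any given $\varepsilon>0$, a primal-dual feasible pair with duality gap at most $\varepsilon$. For every integer $K\ge2$, an optimal pair can be found with at most*

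$$1+(mn+m+n)\big(4+2\log_K(300m)\big)$$

*calls. The number of further arithmetic operations per call is polynomial in $n$ and $\log K$.*

*Proof* Start with $\varepsilon_1=1/2$. After the $t$th call, move both points to vertices of their feasible sets without worsening their objective values. This is the usual purification step (see Bertsimas and Tsitsiklis 1997, Sect. 2.6). It takes $O(n)$ null space computations, since both feasible sets are pointed and both optimal values are finite. Let $\alpha_t\le\varepsilon_t$ be the resulting gap. Stop if $\alpha_t=0$, and otherwise put $\varepsilon_{t+1}=\alpha_t^K$.

For suitable bases $J$ and $J'$,

$$\alpha_t=c_J^TB_J^{-1}b-c_{J'}^TB_{J'}^{-1}b.$$

Write this over the denominator $\det B_J\det B_{J'}$. Numerator and denominator are integer polynomials in the $N=mn+m+n$ entries of $(B,b,c)$. They have degree at most $2m+1$ and length at most $H=2m(m!)^2$. Since $\log_2(2H)\le2+m+2m^2\le2^N$, Lemma 4 bounds the number of positive $\alpha_t$. $\square$

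An approximate minimizer of (3) supplies such a subroutine for Basis Pursuit. Put $\mu=\operatorname{tr}\big((AA^T)^{-1}\big)$.

**Lemma 6** *Let $0<\gamma\le1$, and suppose that*

$$(1+\|x\|_1)\,\|\nabla f_\gamma(x)\|_\infty\le\gamma. \tag{10}$$

*With $\delta=\|\nabla f_\gamma(x)\|_\infty$, the points*

$$\bar x=x+A^T(AA^T)^{-1}(b-Ax),\qquad \bar\xi=\frac{b-Ax}{\gamma(1+\delta)}$$

*are feasible in (1) and (2), and $\|\bar x\|_1-b^T\bar\xi\le(2+4\mu)n\gamma$.*

*Proof* Clearly $A\bar x=b$. Let $\xi=(b-Ax)/\gamma$ and $v_i=\rho'(x_i)$. Then $\nabla f_\gamma(x)=v-A^T\xi$, so $\|A^T\xi\|_\infty\le1+\delta\le2$. Hence $w=A^T\bar\xi$ satisfies $\|w\|_\infty\le1$ and $\|w-v\|_\infty\le2\delta$.

Next, $\bar x-x=\gamma A^T(AA^T)^{-2}A\,(A^T\xi)$. The matrix $A^T(AA^T)^{-2}A$ has spectral norm at most $\mu$, so $\|\bar x-x\|_1\le2n\mu\gamma$. Finally, $|t|-t\rho'(t)\le\gamma/4$ for all $t$. Therefore

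$$\|\bar x\|_1-\bar x^Tw\le(\|x\|_1-x^Tv)+2\delta\|x\|_1+2\|\bar x-x\|_1\le\frac{n\gamma}4+2\gamma+4n\mu\gamma.$$

Since $\bar x^Tw=b^T\bar\xi$ and $n\ge2$, the claim follows. $\square$

**Corollary 2** *For all real $A$ of rank $m<n$ and all $b$, problem (1) can be solved exactly with $O(mn)$ approximate minimizations of (3), each stopped by the criterion (10), and polynomially many further arithmetic operations.*

*Proof* Write (1) in standard form with $B=(A\ \ {-A})$ and unit costs. For a given $\varepsilon\le1/2$, Lemma 6 with $\gamma=\varepsilon/((2+4\mu)n)$ provides the subroutine. Apply Theorem 4 with $K=m+1$. $\square$

The work needed for one minimization may grow as $\gamma$ decreases, and we have not bounded it. The results therefore do not give a strongly polynomial algorithm for linear programming (Smale 1998). Theorem 4 does show that, in the real number model, it would suffice to compute $\varepsilon$-optimal pairs at a polynomial cost independent of $\varepsilon$. It also remains open whether the factor $\log 2m$ is needed for the rule $\gamma\leftarrow\alpha^2$.
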